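\documentclass[11pt,letterpaper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}

\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\pair}{v}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\toP}{\stackrel{p}{\rightarrow}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Central Limit Theorems for\\ Reduced-Rank Matrix Autoregression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\noindent{\bf Abstract.} The reduced-rank matrix autoregressive (RRMAR) model describes a matrix time series through two coefficient matrices of low rank. \cite{xiao2026} showed that its least squares and likelihood-based estimators are asymptotically normal, with explicit covariance matrices, by expanding the eigenprojections in which the estimators are expressed. In this paper we give one short proof of both theorems, under the same assumptions. After the gradient is linearized, three remainder terms are left, and an elementary identity shows each of them to be quadratic in quantities of order $T^{-1/2}$. The proof needs neither perturbation theory for singular subspaces nor a parametrization of the low rank matrices. The only limit theorems it quotes are the ergodic theorem and the martingale central limit theorem. It also gives a formula for the efficiency gained from the rank constraints, and it covers models of higher order.

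\bigskip

\noindent{\bf Keywords:} Asymptotic normality; Constrained estimation; Matrix time series; Reduced-rank regression

\section{Introduction}
\label{sec:intro}

Many economic and financial data sets record a matrix at each time point, for instance several indicators for several countries. The matrix autoregressive (MAR) model of \cite{chen2021} predicts such a matrix by multiplying its predecessor by one coefficient matrix on each side. \cite{xiao2026} required the two coefficient matrices to have low ranks. They studied a least squares estimator (RR.LS) and a Gaussian likelihood estimator with a separable error covariance (RR.CC). Their main results, Theorems~1 and~2 of their paper, are central limit theorems for these estimators, assuming only two moments of the errors.

Limit theorems under rank constraints have mostly been obtained in two ways. The first starts from the eigenvector formula for reduced-rank regression \citep{anderson1951,reinsel1998} and expands the eigenvectors; see \cite{anderson1999,anderson2002}. This is the route of \cite{xiao2026}. In the matrix model the eigenvectors for each coefficient matrix depend on the estimate of the other. Their proof therefore introduces an intermediate matrix, compares singular subspaces by the theorem of \cite{wedin1972}, and applies an expansion of projections under acute perturbations from \cite{stewart1990}. For the preliminary convergence rate it refers to \cite{chen2021}.

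The second way regards the estimator as a minimum distance projection of an unrestricted estimator, and replaces the model by its tangent space \citep{shapiro1986,gilbert2006}. \citet[Appendix~D.2]{lyu2026} argue in this way for a network autoregression with one low rank Kronecker factor. To reach the theorems of \cite{xiao2026} by this route, one has to parametrize the model regularly, linearize the projection, pass from the Kronecker product to its normalized factors, and convert a covariance matrix written in terms of a Jacobian into the stated form.

In this paper we work directly with the entries of the two coefficient matrices, so that neither a parametrization nor such a conversion is needed. The rank constraint enters through two facts about an estimate $\hat A$ and the gradient $Z$ of the criterion at $\hat A$:
\[
\hat A=\hat A\hat A^+\hat A,\qquad\text{and}\qquad \hat A'Z=0,\quad Z\hat A'=0 .
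\]
The first makes one part of the estimation error negligible, and the second makes the complementary part of the gradient negligible. What remains is exactly the linear equation that produces the covariance matrices of \cite{xiao2026}.

The ingredients have precedents, and our contribution is the way they are combined. Linearizing the estimating equations together with the constraints goes back to \cite{aitchison1958}. The first fact above serves as a coordinate-free form of the vanishing of a Schur complement. The second is the usual stationarity condition of low rank optimization \citep[see, e.g.,][Section~2.1]{levin2023}. We handle the scale normalization as \cite{chen2021} and \cite{xiao2026} do. For the convergence rate, which we prove in full, we use the classical decomposition of the likelihood around the unrestricted least squares fit. It is applied to the MAR model by \citet[Lemma~2]{hecq2026}, following \cite{chen2021}.

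Sections~\ref{sec:model} and~\ref{sec:est} recall the model and the estimators. Section~\ref{sec:asymp} states the theorems, and Section~\ref{sec:con} concludes. Appendix~I contains the complete proofs, and Appendix~II treats models with several lags.

\subsection{Notations}

We write $\langle M,N\rangle=\tr(M'N)$ and $\|M\|_F^2=\langle M,M\rangle$. The symbols $\otimes$, $\rho(\cdot)$, $\col(\cdot)$ and $\vect(\cdot)$ stand for the Kronecker product, the spectral radius, the column space and the stacking of columns. The Moore--Penrose inverse of $M$ is $M^+$, so that $M(M'M)^+M'$ is the orthogonal projection onto $\col(M)$. For square matrices $M_1,M_2$ of orders $d_1,d_2$, put
\[
\pair(M_1,M_2)=\begin{pmatrix}\vect(M_1)\\ \vect(M_2')\end{pmatrix},
\]
and call $M_1$ and $M_2$ the {\it components} of this vector. The sample size is $T$, sums over $t$ run from $2$ to $T$, and $n=T-1$. The dimensions are fixed as $T\to\infty$.

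\section{Reduced-Rank MAR Model}
\label{sec:model}

The $d_1\times d_2$ observations satisfy
\begin{equation}
\label{eq:model}
X_t=A_1X_{t-1}A_2'+E_t,\qquad 0<\rk(A_i)=k_i\le d_i,\qquad \|A_1\|_F=1,
\end{equation}
where $A_i$ is $d_i\times d_i$. With $x_t=\vect(X_t)$, $e_t=\vect(E_t)$ and $\Phi=A_2\otimes A_1$, this reads $x_t=\Phi x_{t-1}+e_t$. The assumptions are those of \cite{xiao2026}.

\medskip
\noindent{\bf Condition A.} The $e_t$ are i.i.d.\ with mean zero and a finite, non-singular covariance matrix $\Sigma_e$, and $\rho(A_1)\rho(A_2)<1$.
\medskip

\noindent The observed process is the causal stationary solution $x_t=\sum_{j\ge0}\Phi^je_{t-j}$. In particular, $e_t$ is independent of $x_{t-1}$, and $\E(x_tx_t')\succeq\Sigma_e$ is positive definite. For the likelihood estimator we also assume separability,
\begin{equation}
\label{eq:sep}
\Sigma_e=\Sigma_2\otimes\Sigma_1,
\end{equation}
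with $\Sigma_i$ positive definite of order $d_i$. Normality is never assumed.

\section{Estimation}
\label{sec:est}

Both estimators minimize
\[
\ell(\Psi,V)=\frac1n\sum_t(x_t-\Psi x_{t-1})'V(x_t-\Psi x_{t-1})-\log|V|
\]
over $\Psi=B_2\otimes B_1$ with $\rk(B_i)=k_i$. For RR.LS the weight is fixed at $V=I$. For RR.CC the minimum is also taken over $V=V_2\otimes V_1$ with $V_i$ positive definite. In that case $-n\ell/2$ is the Gaussian log likelihood up to an additive constant, with $V^{-1}$ as the error covariance matrix.

Denote a minimizer by $(\hat\Phi,\hat\Omega)$, and write $\hat\Phi=\hat A_2\otimes\hat A_1$. Minimizers exist with probability tending to one (Remark~\ref{rem:exist}), and any measurable choice will do. The product determines its factors only up to scale and sign, which we fix by
\[
\|\hat A_1\|_F=1,\qquad \langle\hat A_1,A_1\rangle\ge0 .
\]
Every sign rule that makes $\hat A_1$ consistent agrees with this one with probability tending to one. The estimation errors are
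\[
\Delta_i=\hat A_i-A_i,\qquad \delta=\pair(\Delta_1,\Delta_2).
\]

\section{Asymptotics}
\label{sec:asymp}

The notations for the two estimators differ only through the weight $\Omega=\Omega_2\otimes\Omega_1$.
\begin{center}
\begin{tabular}{l|l|l}
\hline
Notations & Theorem~\ref{thm:ls} (RR.LS) & Theorem~\ref{thm:cc} (RR.CC)\\ \hline
$\Omega_i$ & $I_{d_i}$ & $\Sigma_i^{-1}$\\
$\Omega$ & $I_{d_1d_2}$ & $\Sigma_e^{-1}$\\ \hline
\end{tabular}
\end{center}
Let $\Gamma_1=\E(X_tA_2'\Omega_2A_2X_t')$ and $\Gamma_2=\E(X_t'A_1'\Omega_1A_1X_t)$. With $\mathbb P_i$ the orthogonal projection onto $\col(\Omega_i^{1/2}A_i)$, define the idempotent matrices
\begin{equation}
\label{eq:PR}
\PP_i=\Omega_i^{1/2}\mathbb P_i\Omega_i^{-1/2}=\Omega_iA_i(A_i'\Omega_iA_i)^+A_i',
\qquad
\RR_i=\Gamma_iA_i'(A_i\Gamma_iA_i')^+A_i .
\end{equation}
Finally, set
\[
W_t=\begin{pmatrix}X_tA_2'\otimes I_{d_1}\\ I_{d_2}\otimes X_t'A_1'\end{pmatrix},
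\qquad
Q_t=\begin{pmatrix}
X_tA_2'\otimes\PP_1+\RR_1X_tA_2'\otimes(I-\PP_1)\\
\PP_2\otimes X_t'A_1'+(I-\PP_2)\otimes\RR_2X_t'A_1'
\end{pmatrix},
\]
\[
G=\E(W_t\Omega W_t'),\qquad \gamma=\pair(A_1,0),\qquad H=G+\gamma\gamma' .
\]
The matrices $Q_t$ and $H$ are those of \cite{xiao2026}, and the next two statements are their Theorems~1 and~2.

\begin{theorem}
\label{thm:ls}
Under model \eqref{eq:model} and Condition~A, the error of RR.LS satisfies
\[
\sqrt T\,\delta\Rightarrow N(0,\Xi^{\rm ls}),\qquad \Xi^{\rm ls}=H^{-1}\E(Q_t\Sigma_eQ_t')H^{-1}.
\]
\end{theorem}

\begin{theorem}
\label{thm:cc}
Under model \eqref{eq:model}, Condition~A and \eqref{eq:sep}, the error of RR.CC satisfies
\[
\sqrt T\,\delta\Rightarrow N(0,\Xi^{\rm cc}),\qquad \Xi^{\rm cc}=H^{-1}\E(Q_t\Sigma_e^{-1}Q_t')H^{-1}.
\]
\end{theorem}

The invertibility of $H$ is part of what we prove. Repeated singular values and the full rank cases $k_i=d_i$ need no separate treatment.

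Without rank constraints, the likelihood estimator has asymptotic covariance matrix $\tilde\Xi=H^{-1}GH^{-1}$. Theorem~3 of \cite{xiao2026} states that $\tilde\Xi\succeq\Xi^{\rm cc}$, and our calculation identifies the difference. Put
\begin{equation}
\label{eq:LK}
L_i=(I-\PP_i)\Omega_i,\qquad K_i=\Gamma_i(I-\RR_i)',\qquad J=\diag(K_1\otimes L_1,\;L_2\otimes K_2).
\end{equation}

\begin{theorem}
\label{thm:eff}
In the setting of Theorem~\ref{thm:cc}, $\tilde\Xi-\Xi^{\rm cc}=H^{-1}JH^{-1}\succeq0$.
\end{theorem}

\begin{remark}
The proof of Theorem~\ref{thm:cc} needs only that $\hat\Omega\toP\Sigma_e^{-1}$ and that $\hat\Phi$ minimizes $\ell(\cdot,\hat\Omega)$ under the constraints. The estimated weight need not be separable. For example, under \eqref{eq:sep} the same limit is attained by fixing $V$ at the inverse residual covariance matrix of the unrestricted vector autoregression.
\end{remark}

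\section{Conclusion}
\label{sec:con}

The central limit theorems for RR.LS and RR.CC follow from a convergence rate, one linearization of the gradient, and three elementary identities. The eigenvector formulas are useful for computing the estimators, but the limit theory does not require them. Like the original theorems, our results concern global optimizers in fixed dimensions. They do not address whether the alternating algorithms find such optimizers, or what happens when the dimensions grow with $T$.

\begin{thebibliography}{99}

\bibitem[Aitchison and Silvey(1958)]{aitchison1958}
Aitchison, J. and Silvey, S.~D. (1958). Maximum-likelihood estimation of parameters subject to restraints. {\em Annals of Mathematical Statistics}, 29:813--828.

\bibitem[Anderson(1951)]{anderson1951}
Anderson, T.~W. (1951). Estimating linear restrictions on regression coefficients for multivariate normal distributions. {\em Annals of Mathematical Statistics}, 22:327--351.

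\bibitem[Anderson(1999)]{anderson1999}
Anderson, T.~W. (1999). Asymptotic distribution of the reduced rank regression estimator under general conditions. {\em Annals of Statistics}, 27:1141--1154.

\bibitem[Anderson(2002)]{anderson2002}
Anderson, T.~W. (2002). Canonical correlation analysis and reduced rank regression in autoregressive models. {\em Annals of Statistics}, 30:1134--1154.

\bibitem[Billingsley(1961)]{billingsley1961}
Billingsley, P. (1961). The Lindeberg--L\'evy theorem for martingales. {\em Proceedings of the American Mathematical Society}, 12:788--792.

\bibitem[Chen et~al.(2021)]{chen2021}
Chen, R., Xiao, H., and Yang, D. (2021). Autoregressive models for matrix-valued time series. {\em Journal of Econometrics}, 222:539--560.

\bibitem[Gilbert and Zem\v{c}\'{\i}k(2006)]{gilbert2006}
Gilbert, S. and Zem\v{c}\'{\i}k, P. (2006). Who's afraid of reduced-rank parameterizations of multivariate models? Theory and example. {\em Journal of Multivariate Analysis}, 97:925--945.

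\bibitem[Hecq et~al.(2026)]{hecq2026}
Hecq, A., Ricardo, I., and Wilms, I. (2026). Impulse response inference for matrix autoregressions. arXiv:2610.05405.

\bibitem[Levin et~al.(2023)]{levin2023}
Levin, E., Kileel, J., and Boumal, N. (2023). Finding stationary points on bounded-rank matrices: a geometric hurdle and a smooth remedy. {\em Mathematical Programming}, 199:831--864. arXiv:2107.03877.

\bibitem[Lyu et~al.(2026)]{lyu2026}
Lyu, Q., Zhang, X., Li, G., and Wang, D. (2026). Reduced-rank network autoregression with grouped edge effects. arXiv:2601.01510.

\bibitem[Reinsel and Velu(1998)]{reinsel1998}
Reinsel, G.~C. and Velu, R.~P. (1998). {\em Multivariate Reduced-Rank Regression}. Springer, New York.

\bibitem[Shapiro(1986)]{shapiro1986}
Shapiro, A. (1986). Asymptotic theory of overparameterized structural models. {\em Journal of the American Statistical Association}, 81:142--149.

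\bibitem[Stewart and Sun(1990)]{stewart1990}
Stewart, G.~W. and Sun, J. (1990). {\em Matrix Perturbation Theory}. Academic Press, Boston.

\bibitem[Wedin(1972)]{wedin1972}
Wedin, P.-\AA. (1972). Perturbation bounds in connection with singular value decomposition. {\em BIT}, 12:99--111.

\bibitem[Xiao et~al.(2026)]{xiao2026}
Xiao, H., Han, Y., Chen, R., and Ampadu-Kissi, A. (2026). Reduced-rank autoregressive models for matrix time series. arXiv preprint, September 2026.

\end{thebibliography}

\clearpage
\section*{Appendix}

\noindent{\large\bf Appendix I: Proofs}

\bigskip

We use two classical facts about a stationary ergodic sequence of random vectors $\xi_t$, such as a fixed function of $(e_t,e_{t-1},\ldots)$. If $\xi_t$ is integrable, then $n^{-1}\sum_t\xi_t\to\E\xi_t$ almost surely. If the $\xi_t$ are square integrable martingale differences, then $n^{-1/2}\sum_t\xi_t\Rightarrow N(0,\E\xi_t\xi_t')$ \citep[with the Cram\'er--Wold device]{billingsley1961}. Since $e_t$ is independent of the past, the products $e_tx_{t-1}'$ are square integrable martingale differences. Thus
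\begin{equation}
\label{eq:SU}
S:=\frac1n\sum_tx_{t-1}x_{t-1}'\toP\E(x_tx_t')\succ0,
\qquad
U:=\frac1n\sum_te_tx_{t-1}'=O_P(T^{-1/2}).
\end{equation}
Events whose probability tends to zero are ignored throughout.

\begin{lemma}
\label{lem:rate}
In the setting of Theorem~\ref{thm:ls} or~\ref{thm:cc}, $\hat\Omega\toP\Omega$ and $\delta=O_P(T^{-1/2})$.
\end{lemma}

\begin{proof}
The unrestricted regression of $x_t$ on $x_{t-1}$ has coefficient $\tilde\Phi=\Phi+US^{-1}=\Phi+O_P(T^{-1/2})$ and residual covariance matrix $\tilde\Sigma=n^{-1}\sum_te_te_t'-US^{-1}U'\toP\Sigma_e$. Its residuals are orthogonal to the regressors, so
\begin{equation}
\label{eq:decomp}
\ell(\Psi,V)-\log|\tilde\Sigma|-d_1d_2
=\sum_j(\lambda_j-1-\log\lambda_j)+\|V^{1/2}(\Psi-\tilde\Phi)S^{1/2}\|_F^2,
\end{equation}
where the $\lambda_j$ are the eigenvalues of $\tilde\Sigma^{1/2}V\tilde\Sigma^{1/2}$. Every term on the right is nonnegative. For RR.CC, the right side is $o_P(1)$ at the admissible point $(\Phi,\Sigma_e^{-1})$, hence also at the minimizer. There all $\lambda_j\toP1$, which gives $\hat\Omega\toP\Sigma_e^{-1}=\Omega$. For RR.LS, $\hat\Omega=\Omega$ by definition.

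In both cases $\ell(\hat\Phi,\hat\Omega)\le\ell(\Phi,\hat\Omega)$, that is,
\[
\|\hat\Omega^{1/2}(\hat\Phi-\tilde\Phi)S^{1/2}\|_F\le\|\hat\Omega^{1/2}(\Phi-\tilde\Phi)S^{1/2}\|_F .
\]
As $\hat\Omega$ and $S$ have positive definite limits, $\hat\Phi-\Phi=O_P(T^{-1/2})$. To pass to the factors, let $c=\langle\hat A_1,A_1\rangle=1-\frac12\|\Delta_1\|_F^2\ge0$. Then
\[
\|\hat\Phi-\Phi\|_F^2=\|\hat A_2\|_F^2+\|A_2\|_F^2-2c\langle\hat A_2,A_2\rangle
=c\|\Delta_2\|_F^2+\tfrac12\|\Delta_1\|_F^2\bigl(\|\hat A_2\|_F^2+\|A_2\|_F^2\bigr).
\]
Since $A_2\ne0$, we get $\Delta_1=O_P(T^{-1/2})$. Hence $c\toP1$, and $\Delta_2=O_P(T^{-1/2})$ as well.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:ls} and~\ref{thm:cc}]
{\it Step 1: the matrices in the statement.} The rule $\vect(ABC)=(C'\otimes A)\vect(B)$ gives
\begin{equation}
\label{eq:W}
W_t'\pair(M_1,M_2)=\vect(M_1X_tA_2'+A_1X_tM_2'),
\qquad
W_t\vect(Y)=\pair(YA_2X_t',\;Y'A_1X_t).
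\end{equation}
The definition of $Q_t$ says that $Q_t=(I-\Pi)W_t$, where
\[
\Pi=\diag\bigl\{(I-\RR_1)\otimes(I-\PP_1),\;(I-\PP_2)\otimes(I-\RR_2)\bigr\}
\]
acts on components by $M_i\mapsto(I-\PP_i)M_i(I-\RR_i)'$. The matrices in \eqref{eq:LK} can be written as $L_i=\Omega_i^{1/2}(I-\mathbb P_i)\Omega_i^{1/2}$ and $K_i=\Gamma_i^{1/2}(I-\mathbb S_i)\Gamma_i^{1/2}$, with $\mathbb S_i$ the orthogonal projection onto $\col(\Gamma_i^{1/2}A_i')$. So they are positive semi-definite, and
\begin{equation}
\label{eq:kill}
L_iA_i=0,\qquad A_iK_i=0 .
\end{equation}
By \eqref{eq:W}, the $i$-th component of $G\pair(M_1,M_2)$ is $\Omega_i(M_i\Gamma_i+A_iC_i)$, where $C_1=\E(X_tM_2'\Omega_2A_2X_t')$ and $C_2=\E(X_t'M_1'\Omega_1A_1X_t)$. Applying $\Pi$ removes the term in $C_i$, because $L_iA_i=0$. Therefore
\begin{equation}
\label{eq:PiG}
\Pi G\pair(M_1,M_2)=\pair(L_1M_1K_1,\;L_2M_2K_2).
\end{equation}

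To see that $H$ is invertible, suppose $u'Hu=0$ with $u=\pair(M_1,M_2)$. Then $\langle A_1,M_1\rangle=0$, and $W_t'u=(A_2\otimes M_1+M_2\otimes A_1)x_t=0$ almost surely. Since $\E(x_tx_t')\succ0$, we have $A_2\otimes M_1+M_2\otimes A_1=0$. The two summands are orthogonal, so both vanish, and $u=0$.

\medskip
{\it Step 2: linearizing the gradient.} Let $\hat W_t$ be $W_t$ with $\hat A_i$ in place of $A_i$, and put
\[
\hat e_t=x_t-\hat\Phi x_{t-1},\qquad
\hat z=\frac1n\sum_t\hat W_{t-1}\hat\Omega\hat e_t,\qquad
z=\frac1n\sum_tW_{t-1}\Omega e_t .
\]
Because $\hat W_{t-1}$ is linear in $x_{t-1}$, the vector $\hat z$ is a linear function of
\[
\frac1n\sum_t\hat e_tx_{t-1}'=U-(\hat\Phi-\Phi)S=O_P(T^{-1/2}),
\]
with coefficients that are polynomials in the entries of $\hat A_1,\hat A_2,\hat\Omega$. By Lemma~\ref{lem:rate}, $\hat z=O_P(T^{-1/2})$, and replacing $\hat W_{t-1}\hat\Omega$ by $W_{t-1}\Omega$ changes $\hat z$ by $o_P(T^{-1/2})$. Now $\hat e_t=e_t-W_{t-1}'\delta-(\Delta_2\otimes\Delta_1)x_{t-1}$, so the ergodic theorem gives $\hat z=z-G\delta+o_P(T^{-1/2})$. Multiplying by $I-\Pi$ and rearranging,
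\begin{equation}
\label{eq:key}
H\delta=(I-\Pi)z+\gamma\gamma'\delta+\Pi G\delta-(I-\Pi)\hat z+o_P(T^{-1/2}).
\end{equation}

\medskip
{\it Step 3: the three middle terms in \eqref{eq:key} are $O_P(T^{-1})$.}

(a) {\it Normalization.} Since $\|\hat A_1\|_F=\|A_1\|_F$,
\[
\gamma'\delta=\langle A_1,\Delta_1\rangle=-\tfrac12\|\Delta_1\|_F^2=O_P(T^{-1}).
\]

(b) {\it Rank.} As $\hat A_i$ has rank $k_i$, the spectral norm of $\hat A_i^+$ is the reciprocal of the $k_i$-th singular value of $\hat A_i$. That singular value converges in probability to the corresponding one of $A_i$, which is positive. So $\hat A_i^+=O_P(1)$. By \eqref{eq:PiG} and \eqref{eq:kill}, the $i$-th component of $\Pi G\delta$ is
\[
L_i\Delta_iK_i=L_i\hat A_iK_i=L_i\hat A_i\,\hat A_i^+\,\hat A_iK_i=L_i\Delta_i\,\hat A_i^+\,\Delta_iK_i=O_P(T^{-1}).
\]

(c) {\it Optimality.} Write $\hat z=\pair(Z_1,Z_2)$. By \eqref{eq:W}, $-2Z_i$ is the gradient of $\ell(B_2\otimes B_1,\hat\Omega)$ with respect to $B_i$ at $(\hat A_1,\hat A_2)$. This pair is a minimizer among all pairs of ranks $(k_1,k_2)$, normalized or not. For any $M$ and all small $|s|$, the matrices $\hat A_i(I+sM)$ and $(I+sM)\hat A_i$ have rank $k_i$. Differentiating at $s=0$ gives $\langle Z_i,\hat A_iM\rangle=\langle Z_i,M\hat A_i\rangle=0$ for all $M$, that is, $\hat A_i'Z_i=0$ and $Z_i\hat A_i'=0$. Hence
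\[
A_i'Z_i=-\Delta_i'Z_i=O_P(T^{-1}),\qquad Z_iA_i'=-Z_i\Delta_i'=O_P(T^{-1}).
\]
By \eqref{eq:PR}, $\PP_i$ ends with the factor $A_i'$, and $\RR_i'$ begins with it. So the $i$-th component of $(I-\Pi)\hat z$, which is $\PP_iZ_i+(I-\PP_i)Z_i\RR_i'$, is $O_P(T^{-1})$.

\medskip
Equation \eqref{eq:key} has now become
\[
H\delta=\frac1n\sum_tQ_{t-1}\Omega e_t+o_P(T^{-1/2}).
\]
The summands are stationary ergodic martingale differences with covariance matrix $\E(Q_t\Omega\Sigma_e\Omega Q_t')$. Thus
\[
\sqrt T\,\delta\Rightarrow N\bigl(0,\;H^{-1}\E(Q_t\Omega\Sigma_e\Omega Q_t')H^{-1}\bigr).
\]
This is Theorem~\ref{thm:ls} when $\Omega=I$, and Theorem~\ref{thm:cc} when $\Omega=\Sigma_e^{-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eff}]
Equation \eqref{eq:PiG} says that $\Pi G=J$, which is symmetric and positive semi-definite. Since $\Pi^2=\Pi$, we get $G\Pi'=J$ and $\Pi G\Pi'=\Pi J=J$. Therefore $\E(Q_t\Omega Q_t')=(I-\Pi)G(I-\Pi)'=G-J$.
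\end{proof}

\begin{remark}
\label{rem:exist}
The decomposition \eqref{eq:decomp} also shows that the estimators exist. Relax the constraints to $\rk(B_i)\le k_i$. The admissible $\Psi$ then form a closed set, and the admissible $V$ form a relatively closed subset of the positive definite matrices. In each case this follows by scaling the first Kronecker factor to norm one and taking convergent subsequences. By \eqref{eq:decomp}, an upper bound on $\ell$ confines the eigenvalues of $V$ to a compact subset of $(0,\infty)$, and then bounds $\Psi$. So the relaxed problem has a minimizer. The proof of Lemma~\ref{lem:rate} applies to it, since that proof uses the rank constraints only through the admissibility of $\Phi$. Being consistent, its factors have ranks exactly $k_i$ with probability tending to one, and then it solves the original problem.
\end{remark}

\bigskip

\noindent{\large\bf Appendix II: RRMAR($p$) Models}

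\bigskip

Let $X_t=\sum_{j=1}^pA_{j1}X_{t-j}A_{j2}'+E_t$ be causal and stationary, with $\rk(A_{ji})=k_{ji}>0$, $\|A_{j1}\|_F=1$, and errors as in Condition~A. Define the estimators as in Section~\ref{sec:est}, with regressor $(x_{t-1}',\ldots,x_{t-p}')'$ and coefficient $\Psi=(B_{12}\otimes B_{11},\ldots,B_{p2}\otimes B_{p1})$. Sums now run over $p<t\le T$, with $n=T-p$, and each lag is normalized separately. Let $\delta$ stack the $p$ error vectors.

Form $\Gamma_{ji}$, $W_{jt}$, $\Pi_j$ and $J_j$ from $(A_{j1},A_{j2})$ as before. Let $\gamma_j$ equal $\pair(A_{j1},0)$ in block $j$ and zero elsewhere. Redefine
\begin{gather*}
W_t=(W_{1,t-1}',\ldots,W_{p,t-p}')',\qquad \Pi=\diag(\Pi_1,\ldots,\Pi_p),\qquad J=\diag(J_1,\ldots,J_p),\\
Q_t=(I-\Pi)W_t,\qquad G=\E(W_t\Omega W_t'),\qquad H=(I-\Pi)G+J+\sum_j\gamma_j\gamma_j' .
\end{gather*}

\begin{theorem}
\label{thm:p}
For RR.LS, and for RR.CC under \eqref{eq:sep}, $H$ is invertible and
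\[
\sqrt T\,\delta\Rightarrow N\bigl(0,\;H^{-1}\E(Q_t\Omega\Sigma_e\Omega Q_t')(H^{-1})'\bigr).
\]
\end{theorem}

By \eqref{eq:PiG}, the matrix $(I-\Pi)G+J$ has diagonal blocks $G_{jj}$ and off-diagonal blocks $(I-\Pi_j)G_{jl}$. So this is Theorem~7 of \cite{xiao2026}, apart from two transposes that are not printed there. One is on the last $H^{-1}$, since $H$ need not be symmetric when $p>1$. The other is on a projection in the lower block of their $Q_{jt}$, and makes that matrix agree with the case $p=1$.

\begin{proof}
The stacked regressor has a positive definite covariance matrix, because in any nonzero linear combination the most recent lag present contributes an innovation independent of the rest. Lemma~\ref{lem:rate} and Step~2 therefore hold with the same proofs, the passage to the factors being made at each lag. In place of \eqref{eq:key} we obtain
\[
H\delta=(I-\Pi)z+\sum_j\gamma_j\gamma_j'\delta+J\delta-(I-\Pi)\hat z+o_P(T^{-1/2}),\qquad z=\frac1n\sum_tW_t\Omega e_t .
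\]
Step~3, applied at each lag, shows that the three middle terms are $O_P(T^{-1})$. The martingale central limit theorem gives the result once $H$ is known to be invertible.

For $a\ne0$ we have $a'\Gamma_{j1}a=\E\|\Omega_2^{1/2}(A_{j2}\otimes a')x_t\|^2>0$, and likewise $\Gamma_{j2}\succ0$. Since $J_j=\diag(\Gamma_{j1}\otimes\Omega_1,\,\Omega_2\otimes\Gamma_{j2})\Pi_j'$, the matrices $J$ and $\Pi'$ have the same null space. Let $w_j$ equal $\pair(A_{j1},-A_{j2})$ in block $j$ and zero elsewhere. Then $Gw_j=0$ by \eqref{eq:W}, and $Jw_j=0$ by \eqref{eq:kill}. Hence $\Pi'w_j=0$ and $w_j'H=\gamma_j'$.

Now suppose $Hu=0$. Then $\gamma_j'u=0$ for all $j$, so $(I-\Pi)Gu+Ju=0$. Multiplying by $\Pi$ and using $\Pi J=J$ gives $Ju=0$. Hence $\Pi'u=0$ and $Gu=\Pi Gu$, so that $u'Gu=0$. The last paragraph of Step~1, applied with the stacked regressor, shows that every block of $u$ is zero.
\end{proof}

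\end{document}
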